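# Causal Bounds from Three Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument $A$ carries information about the causal effect of $B$ on $C$ even when these two variables are confounded and are never recorded together. For binary variables, Ramsahai (2007) obtained sharp bounds on this effect from data on $(C,A)$ and $(B,A)$, along with the constraints on such data, by computing the facets of a polytope. We give a short proof by hand. The two intervention probabilities are compatible with the data exactly when each of them, and their sum, lies in an explicit interval. Necessity follows by averaging three identities, and sufficiency from one confounder with three states. The bounds then express the condition that three intervals have a common point. The argument also applies to instruments with more than two levels.

## 1 Introduction

When an exposure $B$ and a response $C$ share an unobserved cause $U$, their association does not determine what would happen under an intervention on $B$. A common remedy is an instrument, a variable $A$ with $A \perp\!\!\!\perp U$ and $C \perp\!\!\!\perp A \mid (B,U)$. In a linear model the effect is then a ratio of two regression coefficients, which may come from separate studies of $(C,A)$ and $(B,A)$. Without linearity the effect can usually only be bounded. Robins (1989) and Manski (1990) gave bounds based on joint observation of all three variables, and Balke and Pearl (1997) found the sharp ones by linear programming. Dawid (2003) recovered these from a convex hull, without counterfactuals.

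Ramsahai (2007) carried Dawid's method over to the case where only $P(C \mid A)$ and $P(B \mid A)$ are known, as often happens in Mendelian randomisation. The result consists of ten lower bounds, ten upper bounds and a counterpart of the instrumental inequality of Pearl (1995). Its proof reduces the model to the convex hull of sixteen points and obtains the facets of that hull from the program Polymake. The polytope method is developed further in Ramsahai (2012), and the bounds are implemented by Palmer et al. (2011). We know of no earlier proof by hand that the list of inequalities is complete.

The closest argument by hand is that of Richardson and Robins (2014, 2024), which concerns trivariate data. They characterise the joint distribution of the two potential responses and then its margins, using two eliminations with sixteen comparisons each. Song et al. (2024) generalise the first step using Strassen's theorem. To reach the bivariate bounds by this route, one would still have to eliminate the unknown association between $B$ and $C$ at each level of $A$. We share with these papers the ideas of keeping the two intervention probabilities separate and of treating the levels of $A$ one at a time. The necessary conditions we use are also known. They follow from the Robins–Manski bounds, and the condition on the sum appears as Eqs.(29) and (36) of Richardson and Robins (2024).

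What we add is a direct construction showing that, for bivariate data, these conditions are already sufficient. Only one scalar then remains to be eliminated. The model is given in §2, and the whole proof is in §3, §4 and Appendix A. It uses no computer output and none of the results cited above. Illustrations and complements follow in §5 and §6.

## 2 Model

Let $A$ take values in $\{1,2\}$, let $B$ and $C$ take values in $\{0,1\}$, and let the sample space of $U$ be arbitrary. We assume $A \perp\!\!\!\perp U$ and $C \perp\!\!\!\perp A \mid (B,U)$. Apart from the distribution of $A$, which plays no part, a model is specified by the distribution of $U$ and four functions of $U$ with values in $[0,1]$,

$$\eta_b = P(C=1 \mid B=b, U), \qquad \delta_a = P(B=1 \mid A=a, U).$$

The causal assumption is that setting $B$ by intervention changes neither the distribution of $U$ nor the functions $\eta_b$. Writing $\|$ for conditioning by intervention, the intervention probabilities and the causal effect are

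$$\pi_b = P(C=1 \,\|\, B=b) = E[\eta_b], \qquad \alpha = \pi_1-\pi_0 .$$

The data are $t=(t_1,t_2)$ and $g=(g_1,g_2)$, where

$$
\begin{aligned}
t_a &= P(B=1 \mid A=a) = E[\delta_a],\\
g_a &= P(C=1 \mid A=a) = E[g_a^*], \qquad g_a^*=(1-\delta_a)\eta_0+\delta_a\eta_1 .
\end{aligned}
$$

This is the setting of Ramsahai (2007, §4). Throughout, $g_a$, $t_a$ and $\pi_b$ denote numbers in $[0,1]$. We call a list of values *attainable* if some model produces it.

Exchanging the two labels of $C$ turns one model into another. It fixes $t_a$ and replaces $g_a$, $\pi_b$, $\alpha$ by $1-g_a$, $1-\pi_b$, $-\alpha$.

## 3 Properties of the Intervention Probabilities

At every value of $U$,

$$
\begin{aligned}
g_a^*-\eta_0 &= \delta_a(\eta_1-\eta_0),\\
\eta_1-g_a^* &= (1-\delta_a)(\eta_1-\eta_0),\\
\eta_0+\eta_1-g_a^* &= \delta_a\eta_0+(1-\delta_a)\eta_1 .
\end{aligned}
$$

Here $|\eta_1-\eta_0|\le 1$, and the last expression lies in $[0,1]$. Taking expectations gives, for each $a$,

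$$|\pi_0-g_a|\le t_a, \qquad |\pi_1-g_a|\le 1-t_a, \qquad g_a\le \pi_0+\pi_1\le 1+g_a . \tag{1}$$

There are no other restrictions: *$(g,t,\pi_0,\pi_1)$ is attainable if and only if Eq.(1) holds for each $a$* (proof of sufficiency in Appendix A).

Collecting these conditions over $a$, together with $0\le\pi_b\le1$, we obtain

$$l_0\le\pi_0\le r_0, \qquad l_1\le\pi_1\le r_1, \qquad l\le \pi_0+\pi_1\le r, \tag{2}$$

where

$$
\begin{aligned}
l_0&=\max_a\{0,\ g_a-t_a\}, & r_0&=\min_a\{1,\ g_a+t_a\},\\
l_1&=\max_a\{0,\ g_a+t_a-1\}, & r_1&=\min_a\{1,\ g_a-t_a+1\},\\
l&=\max_a g_a, & r&=1+\min_a g_a .
\end{aligned}
$$

Relabelling $C$ reflects the three intervals:

$$(l_b,r_b)\mapsto(1-r_b,\,1-l_b), \qquad (l,r)\mapsto(2-r,\,2-l). \tag{3}$$

## 4 Bounding the Causal Effect

Put $x_a=g_a+t_a$ and define

$$L(g,t)=\max_{a\ne a'}\big\{-x_a,\ \ x_a-2,\ \ x_a-x_{a'}-1,\ \ g_{a'}-2x_a,\ \ 2x_a-g_{a'}-3\big\}.$$

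The maximum is over ordered pairs, so it has ten terms.

**Theorem (Ramsahai, 2007).** *The data $(g,t)$ are attainable if and only if*

$$|g_1-g_2|\ \le\ t_1+t_2\ \le\ 2-|g_1-g_2| . \tag{4}$$

*The list $(g,t,\alpha)$ is attainable if and only if Eq.(4) holds and*

$$L(g,t)\ \le\ \alpha\ \le\ -L(1-g,t). \tag{5}$$

The original statement uses $\gamma_{0a}=1-g_a$ and $\theta_{0a}=1-t_a$. With this substitution our Eq.(4) is Eq.(5) of that paper, and our Eq.(5) becomes its twenty bounds, shown in Table 1.

Table 1: The bounds in the notation of Ramsahai (2007). Each row is read with $(a,a')=(1,2)$ and $(2,1)$.

| Term of $L$ | Lower bound | Upper bound |
|---|---|---|
| $-x_a$ | $\gamma_{0a}+\theta_{0a}-2$ | $\gamma_{0a}-\theta_{0a}+1$ |
| $x_a-2$ | $-\gamma_{0a}-\theta_{0a}$ | $-\gamma_{0a}+\theta_{0a}+1$ |
| $x_a-x_{a'}-1$ | $-\gamma_{0a}+\gamma_{0a'}-\theta_{0a}+\theta_{0a'}-1$ | $-\gamma_{0a}+\gamma_{0a'}+\theta_{0a}-\theta_{0a'}+1$ |
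| $g_{a'}-2x_a$ | $2\gamma_{0a}-\gamma_{0a'}+2\theta_{0a}-3$ | $2\gamma_{0a}-\gamma_{0a'}-2\theta_{0a}+2$ |
| $2x_a-g_{a'}-3$ | $-2\gamma_{0a}+\gamma_{0a'}-2\theta_{0a}$ | $-2\gamma_{0a}+\gamma_{0a'}+2\theta_{0a}+1$ |

We prove the second assertion first. Fix $\alpha$ and write $s=\pi_0+\pi_1$, so that $2\pi_0=s-\alpha$ and $2\pi_1=s+\alpha$. By Eq.(2), $(g,t,\alpha)$ is attainable exactly when some $s$ lies in all three of

$$[2l_0+\alpha,\ 2r_0+\alpha], \qquad [2l_1-\alpha,\ 2r_1-\alpha], \qquad [l,\ r].$$

This happens exactly when no left endpoint exceeds a right endpoint. Since $l\le1\le r$, the conditions are

$$l_0\le r_0, \qquad l_1\le r_1, \tag{6}$$

$$\max\{l_1-r_0,\ \ l-2r_0,\ \ 2l_1-r\}\ \le\ \alpha\ \le\ \min\{r_1-l_0,\ \ r-2l_0,\ \ 2r_1-l\}. \tag{7}$$

We now check that these are Eqs.(4) and (5). In $l_0\le r_0$, the only comparisons that can fail are $g_a-t_a\le g_{a'}+t_{a'}$ with $a\ne a'$. They form the left half of Eq.(4). Replacing $t_a$ by $1-t_a$ shows that $l_1\le r_1$ is the right half.

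For the lower bound, let $m$ and $M$ be the least and greatest of the three numbers $1,x_1,x_2$. Then $r_0=m$ and $l_1=M-1$, so $l_1-r_0=M-m-1$. As $M-m$ is the greatest of the six ordered differences among the three numbers, $l_1-r_0$ is the maximum of the six lower bounds in the first three rows of Table 1.

The other two entries, $l-2r_0$ and $2l_1-r$, are the maxima of $g_{a'}-2z$ and of $2z-g_{a'}-3$ over $a'$ and $z\in\{1,x_1,x_2\}$. The choices $z=x_a$ with $a\neq a'$ give the last two rows of Table 1. The choices $z=1$ and $z=x_{a'}$ add nothing, because for them $z-1\le g_{a'}\le z$, and hence

$$g_{a'}-2z\le -z\le M-m-1, \qquad 2z-g_{a'}-3\le z-2\le M-m-1 .$$

The left side of Eq.(7) is therefore $L(g,t)$. By Eq.(3), replacing $g$ by $1-g$ turns the left side into minus the right side, so the right side is $-L(1-g,t)$. This proves the second assertion.

For the first assertion, it remains to show that Eq.(4) makes Eq.(2) solvable. Under Eq.(4) the intervals $[l_b,r_b]$ are non-empty, and as $\pi_0,\pi_1$ range over them their sum covers $[l_0+l_1,\ r_0+r_1]$. We need this interval to meet $[l,r]$.

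If $r_0$ or $r_1$ equals $1$, or if both minima are attained at the same $a$, then $r_0+r_1\ge1$. Otherwise they are attained at different levels, and $r_0+r_1\ge g_1+g_2$. In both cases $r_0+r_1\ge l$. Relabelling $C$ gives $l_0+l_1\le r$, by Eq.(3). The two intervals therefore meet. ∎

## 5 Partial Compliance Data

Eq.(7) is convenient for calculation. We apply it to the two trials analysed by Ramsahai (2007), using the probabilities tabulated there and ignoring sampling error. Both have $t_1=0$, which forces $\pi_0=g_1$.

**Coronary Primary Prevention Trial**

Here $g=(0.081,\,0.546)$ and $t=(0,\,0.612)$. Eq.(2) reads

$$\pi_0=0.081, \qquad 0.158\le\pi_1\le0.934, \qquad 0.546\le\pi_0+\pi_1\le1.081,$$

so that $0.384\le\alpha\le0.853$.

**Vitamin A Supplementation**

Here $g=(0.9936,\,0.9962)$ and $t=(0,\,0.8)$. Eq.(2) reads

$$\pi_0=0.9936, \qquad 0.7962\le\pi_1\le1, \qquad 0.9962\le\pi_0+\pi_1\le1.9936,$$

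so that $-0.1974\le\alpha\le0.0064$.

Both intervals agree with the published ones. In the first trial, the condition on the sum raises the lower bound from $0.077$ to $0.384$.

## 6 Further Constraints

The two examples below are not needed for the proof. The first shows that the list of inequalities cannot be shortened. The second shows what changes when the instrument has more levels.

### 6.1 Example 1

Eqs.(4) and (5) comprise 24 linear inequalities, and none can be dropped. Relabelling $A$ exchanges $a$ and $a'$, and relabelling $C$ exchanges lower and upper bounds. Relabelling both $B$ and $C$ fixes $\alpha$ and sends $(g_a,x_a)$ to $(1-g_a,\,2-x_a)$, which exchanges rows 1 and 2 of Table 1, and also rows 4 and 5. It is therefore enough to treat one lower bound from each of rows 1, 3 and 4.

Table 2: The terms of $L$ in their defining order, multiplied by 4.

| $g$ | $t$ | Terms with $a=1$ | Terms with $a=2$ |
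|---|---|---|---|
| $(0,0)$ | $(\frac14,\frac12)$ | $\mathbf{-1},-7,-5,-2,-10$ | $-2,-6,-3,-4,-8$ |
| $(\frac12,\frac12)$ | $(1,0)$ | $-6,-2,\mathbf{0},-10,-2$ | $-2,-6,-8,-2,-10$ |
| $(0,\frac14)$ | $(0,\frac12)$ | $0,-8,-7,\mathbf{1},-13$ | $-3,-5,-1,-6,-6$ |

Each data set in Table 2 satisfies Eq.(4), so its bounds are non-empty. Each also has a unique largest term. A value of $\alpha$ slightly below $L$ thus violates that inequality alone.

The relabellings also carry any one of the four inequalities in Eq.(4) to any other. For $g=(\frac14,\frac12)$ and $t=(0,0)$, exactly one of the four fails, while Eq.(5) reads $0\le\alpha\le\frac14$. These four are therefore needed too. This confirms Ramsahai's observation that non-empty bounds do not imply Eq.(4).

### 6.2 Example 2

Suppose that $A$ has $k\ge2$ levels, as for a genotype with $k=3$. Only the last two paragraphs of §4 depend on $k=2$. Hence $(g,t,\alpha)$ is attainable exactly when Eq.(4) holds for every pair of levels and Eq.(5) holds with $L$ taken over all ordered pairs. By Eq.(2), the data alone are attainable exactly when

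$$l_0\le r_0, \qquad l_1\le r_1, \qquad l\le r_0+r_1, \qquad l_0+l_1\le r .$$

For $k\geq3$ the last two conditions are no longer automatic. If $g=(0,0,\frac12)$ and $t=(0,1,\frac12)$, then every pair of levels satisfies Eq.(4), yet Eq.(2) demands both $\pi_0=\pi_1=0$ and $\pi_0+\pi_1\ge\frac12$. Bonet (2001) found the corresponding phenomenon for trivariate data. Computed bounds for three levels are already in use (Palmer et al., 2011), and we claim no priority for them.

## 7 Conclusion and Discussion

With bivariate data, the instrumental variable model restricts $\pi_0$, $\pi_1$ and their sum to three intervals, and imposes nothing else. This explains the shape of Ramsahai's bounds. The twelve with unit coefficients compare an endpoint for $\pi_1$ with one for $\pi_0$. The eight containing a coefficient 2 come from writing $\alpha=s-2\pi_0=2\pi_1-s$.

The proof is short because the confounder can be chosen from $(\pi_0,\pi_1)$ alone, and this one choice serves all compatible data at every level of $A$. Neither the joint distribution of the potential responses nor that of $(B,C)$ has to be carried as an unknown and eliminated.

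Attainability means that some instrumental variable model reproduces the data. It does not show that the true mechanism is such a model. We have also not treated the two other data structures in Ramsahai (2007): trivariate data, where the Balke–Pearl bounds are recovered, and three pairwise tables, for which the inequalities are counted but not listed.

## A Appendix: Construction of the Confounder

Suppose that Eq.(1) holds for each $a$. We build a model attaining $(g,t,\pi_0,\pi_1)$. Relabelling $C$ preserves Eq.(1) and replaces $\pi_0+\pi_1$ by $2-\pi_0-\pi_1$, so we may assume that $\pi_0+\pi_1\le1$.

Let $U$ be independent of $A$ and take the values $0$, $1$, $*$ with probabilities $\pi_0$, $\pi_1$, $1-\pi_0-\pi_1$. Define the response by

$$C=1 \iff B=U .$$

Then $\eta_b$ is the indicator of $\{U=b\}$, and $E[\eta_b]=\pi_b$ as required. (This is the classical Fréchet–Hoeffding coupling, in which two events overlap as little as possible.)

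It remains to choose, separately for each $a$, a randomised rule $\delta_a$ for $B$ given $U$ under which $P(B=U)=g_a$ and $P(B=1)=t_a$. For $b=0,1$, start by setting $B=b$ for everyone, which gives $P(B=U)=\pi_b$. Then switch a random part of the population, of probability $|g_a-\pi_b|$, to $B=1-b$:

- If $g_a\le\pi_b$, take this part from $\{U=b\}$, which lowers $P(B=U)$ to $g_a$. There is enough mass because $g_a\ge0$.
- If $g_a>\pi_b$, take it from $\{U=1-b\}$, which raises $P(B=U)$ to $g_a$. There is enough mass because $g_a\le\pi_0+\pi_1$.

Call the resulting rule $R_b$. Under $R_0$ and $R_1$, the values of $P(B=1)$ are $|g_a-\pi_0|$ and $1-|g_a-\pi_1|$ respectively. By Eq.(1),

$$|g_a-\pi_0|\ \le\ t_a\ \le\ 1-|g_a-\pi_1| .$$

Some mixture of $R_0$ and $R_1$ therefore has $P(B=1)=t_a$, and every mixture has $P(B=U)=g_a$. Take that mixture as $\delta_a$. ∎
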